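# Adam Sets Its Own Noise Scale: Gradient Condensation at a Sharp Critical Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of mini-batch noise on Adam is usually analyzed by fixing the gradient and varying the batch size $b$. We ask which noise-to-signal ratios occur at the points that Adam actually visits. In a sloping valley with $k$ flat directions in $\mathbb R^d$ and possibly non-convex walls, we prove that Adam minimizes a smoothed $\ell_1$-norm of the gradient, with the smoothing set by $b$. For a randomly oriented valley with $k\ll d$, this produces a sharp transition at $b_c=\mathcal B_0/(2\chi^2\log(d/k))$. Here $\mathcal B_0$ is the simple noise scale on the valley floor, and $\chi\approx1$ depends only on the betas. Below $b_c$, Adam's speed is proportional to $\sqrt b$. Above $b_c$, the speed and the distribution of noise-to-signal ratios stop changing, and a share $1-\sqrt{b_c/b}$ of the slope condenses on a vanishing fraction of coordinates. Almost all coordinates therefore stay noise-dominated at every batch size. The simple noise scale measured during the run collapses at a second explicit threshold in $[b_c/2,b_c]$, and we find the exact exponents of this collapse.

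## 1 Introduction

Adam [13] normalizes each coordinate of the gradient separately. Its response to the batch size $b$ is therefore governed by the per-coordinate noise-to-signal ratios
$$\lambda_j:=\frac{\Sigma_{jj}}{b\,g_j^2},$$
where $g$ is the full-batch gradient and $\Sigma$ is the covariance matrix of per-sample gradients.

Cattaneo and Shigida [3] expand Adam's implicit bias to first order in these ratios. To interpret the result, they replace every $\lambda_j$ by $\mathcal B_{\rm simple}/b$, where $\mathcal B_{\rm simple}=\operatorname{tr}\Sigma/\|g\|^2$ is the simple noise scale [19]. They predict that the effect of $(\beta_1,\beta_2)$ on the sharpness proxy $\|g\|_1$ reverses when this number crosses about $1/2$ or $1$.

Their calculation is made at a fixed point of the parameter space. During training the optimizer chooses the point, and its choice depends on $b$. This suggests a question: which values of $\lambda_j$ does Adam select, and does a large batch make them small?

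We answer it for a valley with a sloping floor, a local version of the river-valley model of pretraining [23]. The mechanism is as follows. To stay in the valley, the coordinates must move at speeds proportional to the entries of a vector parallel to the floor. Adam cannot move a coordinate by more than one learning rate per step on average, so the largest entries set a speed limit for all the others. The other coordinates can move slowly only by being noise-dominated. As $b$ grows, Adam shifts up the wall so that their gradients shrink together with the noise, and the remaining slope falls on the few fastest coordinates.

We establish four results.

1. In Section 3.2, we show that Adam's gradient approaches the minimizer of a smoothed $\ell_1$-norm over the cross-section of the valley. The bound is non-asymptotic and holds for arbitrarily long runs with fixed betas.
2. We deduce that in a generic valley, at most $k$ of the ratios $\lambda_j$ can tend to zero as $b\to\infty$, even though $\mathcal B_{\rm simple}/b\to0$.
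3. In Section 3.3, we solve randomly oriented valleys. We obtain the critical batch size with its constant, the velocity, the limiting law of the $\lambda_j$, the size of the condensate, and $\|g\|_1$.
4. We determine the noise scale $\mathcal B_{\rm simple}$ at the gradient that Adam selects. It has up to three phases.

### 1.1 Related Work

**Noise scale and critical batch size.** McCandlish et al. [19] and, for sign-like updates, Li et al. [15] analyze one step at a fixed gradient and obtain smooth crossovers in $b$. Malladi et al. [18] derive the square-root scaling rule assuming that noise dominates the gradient. Batch-size effects on sign methods are also studied in [1, 4, 22]. Merrill et al. [20] find empirically that the measured noise scale can underestimate the critical batch size by orders of magnitude. We let the gradient adjust to $b$, and find exactly where the square-root rule ends. We are not aware of earlier work on this transition or on the accompanying condensation.

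**Averaged dynamics.** Adam's mean update at a frozen point is the Adam vector field of Dereich and Jentzen [5]. Its flow describes the algorithm under decreasing step sizes [6]. For Gaussian noise we show that this field is a dual-space preconditioner in the sense of Maddison et al. [17]. The deterministic idea behind Theorem 3 is known: descent on an unbounded convex function minimizes a measure of the size of its gradient (see [12] and its references). We prove a quantitative version for stochastic Adam, without convexity. Proposition 4 uses the bound on Adam's average update due to Xie and Li [24].

**Implicit bias and sharpness.** Modified equations give an implicit (anti-)penalization of $\|g\|_1$ proportional to the learning rate [2, 3]. Slow SDEs describe Adam's drift along a manifold of minimizers, where there is no slope [16, 25]. The effect found here is driven by the slope and stays of order one as the learning rate vanishes.

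**Random subspaces and condensation.** Our geometric estimates are versions of results of Gluskin [9] and Garnaev and Gluskin [8], derived from Gordon's inequalities [10, 11]. The transition resembles condensation in disordered traffic models [7, 14], where the slowest car limits the flow. We borrow the name from there.

## 2 Framework

We write $d=\dim\theta$ and use $\|\cdot\|$ for the Euclidean norm. Scalar functions act on vectors coordinatewise, and $x_J$ is $x$ with the entries outside $J$ set to zero.

**Losses and gradients.** Let $V\subset\mathbb R^d$ be a subspace of dimension $k$, let $P$ be the orthogonal projector onto it, and let $f\in V\setminus\{0\}$. A *valley* with slope $f$ is a loss
$$\mathcal L(\theta)=\langle f,\theta\rangle+\mathcal W(\theta-P\theta).\tag{1}$$
The *walls* $\mathcal W\in C^1(V^\perp)$ satisfy $\mathcal W(z)/\|z\|\to\infty$ as $\|z\|\to\infty$, and need not be convex. We assume
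$$\|\nabla\mathcal L(\theta)-\nabla\mathcal L(\theta')\|_\infty\le H\|\theta-\theta'\|_\infty.\tag{2}$$
Every gradient satisfies $Pg=f$. On the floor, where $\mathcal W$ is minimal, $g=f$.

**Mini-batch noise.** Let $g_t=\nabla\mathcal L(\theta_t)$. We write the mini-batch gradient as
$$\hat g_t=g_t+\sigma\xi_t,\qquad\sigma^2=\frac{\operatorname{tr}\Sigma}{db}.$$
We take the diagonal entries of $\Sigma$ to be equal, so that any spread of the $\lambda_j=\sigma^2/g_j^2$ comes from the gradient. Correlations between coordinates are unrestricted.

Let $(\mathcal F_t)$ be a filtration for which $\xi_t$ is $\mathcal F_{t+1}$-measurable. We assume that there are $\mathcal F_{t+1}$-measurable variables $\zeta_{t,j}$, each standard normal and independent of $\mathcal F_t$, with
$$\mathbb E(\xi_{t,j}-\zeta_{t,j})^2\le\omega^2.\tag{3}$$
Gaussian noise has $\omega=0$. Batches of fresh independent samples with bounded kurtosis have $\omega=O(b^{-1/2})$, by the central limit theorem in Wasserstein distance [21].

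**Noise scale of the floor.** Put $\mathcal B_0:=\operatorname{tr}\Sigma/\|f\|^2$. Since $\|g\|\ge\|f\|$, we have $\mathcal B_{\rm simple}\le\mathcal B_0$ everywhere.

### 2.1 Warm-up: SGD with Momentum

Suppose that the walls are quadratic and the noise has mean zero. The mean iterate of SGD with momentum then follows the full-batch recursion. For a small learning rate its component in $V^\perp$ converges to the floor, so $\mathbb Eg_t\to f$ at every batch size. Here it is legitimate to treat the mean gradient as independent of $b$.

The limit can be read off from two conditions: the gradient satisfies $Pg=f$, and the mean update lies in $V$. For SGD the mean update is proportional to $g$, which forces $g=f$. For Adam the same conditions form a nonlinear system.

### 2.2 Summary

The analysis has three steps.

1. **Averaging the update:** find Adam's mean update at a frozen gradient.
2. **Finding the gradient:** prove that the iterates approach the solution of the two conditions above.
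3. **Interpretation:** solve these conditions and read off the noise-to-signal ratios.

## 3 The Noise Scale Along Adam's Trajectory

Fix $\beta_2\in[2/3,1)$ and $\beta_1\in[0,\sqrt{\beta_2})$. Unless stated otherwise, constants $C$ depend only on the betas. Put $\mu_q=(1-\beta_1)\beta_1^q$ and $\nu_q=(1-\beta_2)\beta_2^q$.

**Definition 1 (Adam, in the form used in [3]).** Given $\theta_0$ and $\eta,\epsilon>0$, let $\theta_{t+1}=\theta_t-\eta U_t$, where
$$U_{t,j}=\frac{(1-\beta_1^{t+1})^{-1}\sum_{q=0}^t\mu_q\hat g_{t-q,j}}{\sqrt{(1-\beta_2^{t+1})^{-1}\sum_{q=0}^t\nu_q\hat g_{t-q,j}^2+\epsilon}}.$$

### 3.1 Step 1: Averaging the Update

For a sequence $y=(y_q)_{q\ge0}$, let $\|y\|_\nu^2=\sum_q\nu_qy_q^2$ and $F(y)=\sum_q\mu_qy_q/\|y\|_\nu$. With $\zeta$ a sequence of independent standard normal variables, define
$$\psi(x):=\mathbb EF(x+\zeta),\qquad\Psi(x):=\int_0^x\psi,\qquad\chi:=\psi'(0).$$

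**Lemma 2 (Mean update).** *The function $\psi$ is odd and continuously differentiable, with $\psi'>0$. It is concave on $[0,\infty)$ and tends to $1$ at $+\infty$. Moreover, $|\chi^{-2}-1|\le2(1-\beta_2)$.*

The proof is in Appendix A. Thus $\Psi$ is a strictly convex smoothing of the absolute value.

### 3.2 Step 2: Finding the Gradient

Let $S(x)=\sum_j\Psi(x_j)$, and define
$$g^*:=\operatorname*{arg\,min}_{g:\,Pg=f}S(g/\sigma),\qquad u^*:=\psi(g^*/\sigma).\tag{4}$$
The minimizer exists and is unique, and the first-order condition says that $u^*\in V$. Neither vector depends on the walls.

For a run of $T$ steps, let $\tau$ be an independent uniform time in $\{0,\dots,T-1\}$. Let $\bar u=\mathbb E(\theta_0-\theta_T)/(\eta T)$ be the mean descent velocity. When $Py=f$, the function $\mathcal L(\theta)-\langle y,\theta\rangle$ is bounded below. We denote by $\Delta_y$ its value at $\theta_0$ minus its infimum.

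**Theorem 3 (Adam minimizes a smoothed $\ell_1$-norm of the gradient).** *Assume (1)–(3) and $\delta:=\eta H/\sigma\le1/2$. Put*
$$\mathcal E_0:=\Big(\delta+\frac{1+\|g_0\|_\infty/\sigma}{T}\Big)\log\frac1\delta+\omega+\frac{\sqrt\epsilon}\sigma,\qquad\mathcal E:=\frac{\Delta_{g^*}}{\eta T\sigma d}+\Big(1+\sqrt{b/\mathcal B_0}\Big)\mathcal E_0.$$
*Then*
$$\frac1d\,\mathbb E\Big\langle\frac{g_\tau-g^*}\sigma,\ \psi\Big(\frac{g_\tau}\sigma\Big)-\psi\Big(\frac{g^*}\sigma\Big)\Big\rangle\le C\mathcal E,\qquad\frac1d\|\bar u-u^*\|^2\le C\mathcal E.\tag{5}$$

Since $\psi$ is strictly increasing, for a fixed valley and batch size we get $g_\tau\to g^*$ in probability as $\mathcal E\to0$.

Theorem 3 needs a learning rate that is small relative to the noise. The next statement removes this restriction at the price of an additive error. It requires no independence, so it allows sampling without replacement and full-batch training. Both results are proved in Appendix B.

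**Proposition 4 (Arbitrary noise).** *Let $\beta_1\le\beta_2$. Assume (1), (2), and $\mathbb E(\hat g_{t,j}-g_{t,j})^2\le\sigma^2$ for some $\sigma\ge0$. Then, for every $\eta>0$,*
$$\limsup_{T\to\infty}\mathbb E\|g_\tau\|_1\le\min_{y:\,Py=f}\|y\|_1+Cd\,(\sigma+\eta H+\sqrt\epsilon).$$

The minimum on the right is a lower bound for $\|g\|_1$ on the whole parameter space. At large batch sizes and small learning rates, Adam thus nearly minimizes the sharpness proxy of [3], whatever the betas with $\beta_1\le\beta_2$.

### 3.3 Step 3: Interpretation

**Can a large batch make all ratios small?** In a generic valley it cannot.

**Proposition 5.** *For almost every subspace $V$ of dimension $k<d$, there is $c>0$ such that, for all $f$ and $b$, at least $d-k$ of the ratios $\lambda_j$ at $g^*$ are at least $c$.*

*Proof.* Otherwise some sequence of vectors $u^*\in V\cap[-1,1]^d$ has $k+1$ coordinates tending to $\pm1$. By compactness, $V$ contains a vector with $k+1$ entries in $\{\pm1\}$. But the projection of a uniformly random $V$ onto $k+1$ given coordinates is a uniformly random hyperplane, which almost surely contains no sign vector. ∎

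**What happens as the batch size grows?** From now on, $(V,f)$ is obtained from a fixed pair by a uniformly random rotation. The walls and $\theta_0$ may depend on $(V,f)$, and the assumptions and expectations above are understood conditionally on it. We let $d\to\infty$ with $\alpha:=k/d\to0$, allowing bounded $k$. Define
$$\Lambda:=\sqrt{2\log(d/k)},\qquad b_c:=\frac{\mathcal B_0}{\chi^2\Lambda^2}.$$

**Theorem 6 (Condensation).** *Suppose that $b/b_c\to r\in(0,\infty)$. Let $(g,u)=(g^*,u^*)$, or let $(g,u)=(g_\tau,\bar u)$ for a run of Adam as in Theorem 3 with $\Lambda^2\mathcal E\to0$ in probability. Fix $M>0$, and let $I=\{j:\lambda_j\le M\}$ be the set of low-noise coordinates of $g$. The following limits hold in probability.*

*(a) The velocity satisfies*
$$\Big\|\frac\Lambda{\sqrt d}\,u-\min(\sqrt r,1)\frac f{\|f\|}\Big\|\to0.$$

*(b) We have $|I|/d\to0$ and $\|g_{I^c}-\min(1,r^{-1/2})f\|/\|f\|\to0$. The empirical distribution of the numbers $\lambda_j\min(b,b_c)/\mathcal B_0$ converges to the law of $Z^{-2}$, where $Z$ is standard normal.*

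*(c) The share of the slope carried by $I$ satisfies*
$$\frac{\langle g_I,f\rangle}{\|f\|^2}\to\big(1-r^{-1/2}\big)_+.$$

*(d) We have $\|g\|_1/\|f\|_1\to\min(1,r^{-1/2})$. If $r>1$, then $\|g\|/\|f\|\to\infty$.*

*For $g=g^*$, the limit $|I|/d\to0$ holds uniformly over all $b>0$.*

The proof is in Appendices C and D. For Gaussian noise, the condition on $\mathcal E$ holds if $\eta H/\sigma$ and $\sqrt\epsilon/\sigma$ are at most $\Lambda^{-3}$ and the run is long enough.

Under the scaling rule $\eta\propto\sqrt b$, part (a) makes the progress along the valley per sample proportional to $\min(1,\sqrt{b_c/b})$. This is why we call $b_c$ a critical batch size. By Lemma 2, it differs from $\mathcal B_0/(2\log(d/k))$ by at most $0.2\%$ when $\beta_2=0.999$. Part (d) shows that above $b_c$ the first-order proxies for $\ell_\infty$-sharpness and $\ell_2$-sharpness move in opposite directions.

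**What does the simple noise scale measure?** Large entries can dominate $\|g^*\|$ before they carry a positive share of the slope.

**Theorem 7 (Collapse of the simple noise scale).** *Suppose that $b/b_c\to r\in(0,\infty)$ and $\log(d/k)/\log d\to\kappa\in[0,1]$. Put $r_*=\max(1/2,\kappa)$. Then $\mathcal B_{\rm simple}=\operatorname{tr}\Sigma/\|g^*\|^2$ satisfies, in probability,*
$$\frac{\mathcal B_{\rm simple}}{\mathcal B_0}=\begin{cases}1+o(1),&r<r_*,\\ (k/d)^{2-1/r+o(1)},&r_*<r<1,\\ (k/d)^{1+o(1)},&r>1.\end{cases}$$

The proof is in Appendix E. The table collects the phases.

| $r=b/b_c$ | Speed relative to its maximum | Typical $\lambda_j$ | Condensed share | Limit of $\mathcal B_{\rm simple}/b$ |
|---|---|---|---|---|
| $r<r_*$ | $\sqrt r$ | $\mathcal B_0/b$ | $0$ | $\infty$ |
| $r_*<r<1$ | $\sqrt r$ | $\mathcal B_0/b$ | $0$ | $0$ |
| $r>1$ | $1$ | $\mathcal B_0/b_c$ | $1-r^{-1/2}$ | $0$ |

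**Takeaway.** In these valleys, a typical coordinate sees the ratio $\mathcal B_0/\min(b,b_c)$, which is at least $2\chi^2\log(d/k)$. Almost all coordinates stay on the small-batch side of the thresholds in [3], even when $\mathcal B_{\rm simple}/b$ is close to zero. This concerns the substitution used to interpret the expansion in [3], and leaves the expansion itself untouched. As an estimate of $b_c$, the noise scale is too large by a factor $2\chi^2\log(d/k)$ in the first phase, and too small by a factor $(d/k)^{1+o(1)}$ in the last.

**Scope.** The sharp transition is proved for straight, randomly oriented valleys with $k\ll d$, equal noise variances and small learning rates. Curvature limits on the learning rate can impose a separate limit on the useful batch size. We report no experiments. The underestimate just described has the same sign as the one observed in [20], but we do not claim that it has the same cause.

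## Appendix A. Proof of Lemma 2

For $s>0$, let $r_q=2s\nu_q/(1+2s\nu_q)$ and
$$A(s)=\sum_q\mu_q(1-r_q),\qquad D(s)=\prod_q(1-r_q)^{1/2},\qquad Q(s)=\frac12\sum_qr_q.$$
For $y=x+\zeta$, Gaussian integration gives
$$\mathbb Ee^{-s\|y\|_\nu^2}=De^{-x^2Q},\qquad\mathbb E\big[y_qe^{-s\|y\|_\nu^2}\big]=x(1-r_q)De^{-x^2Q}.$$
Use $\|y\|_\nu^{-1}=\int_0^\infty(\pi s)^{-1/2}e^{-s\|y\|_\nu^2}ds$, and substitute $v=\sqrt{Q(s)}$, which increases from $0$ to $\infty$. This yields
$$\psi(x)=x\int_0^\infty\frac{ADe^{-x^2Q}}{\sqrt{\pi s}}\,ds=\frac2{\sqrt\pi}\int_0^\infty xe^{-x^2v^2}h(v)\,dv,\qquad h=\frac{AD\sqrt{Q/s}}{Q'}.$$

Here $Q/s=\sum_q\nu_q(1-r_q)$ and $Q'=\sum_q\nu_q(1-r_q)^2$, so $h(0+)=1$. Let $\langle r\rangle_i$ be the mean of the $r_q$ with weights proportional to $\nu_q(1-r_q)^i$. Since $s\,dr_q/ds=r_q(1-r_q)$ and $A$ decreases,
$$s\frac d{ds}\log h\le-\frac12\sum_qr_q-\frac12\langle r\rangle_1+2\langle r\rangle_2.$$
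Reweighting by $1-r_q$ lowers the mean, so $\langle r\rangle_2\le\langle r\rangle_1$. Also $r_q\ge\beta_2^qr_0$, so $\sum_qr_q\ge3r_0\ge3\langle r\rangle_2$. Hence $h$ is non-increasing.

Concavity of the logarithm gives $D\le(1+2s\nu_0)^{-1/(2\nu_0)}$, and so $\int_0^\infty D\le(1-2\nu_0)^{-1}$. In particular, $\int h\,dv=\frac12\int s^{-1/2}AD\,ds$ is finite. Thus $h$ is the survival function of a positive integrable variable $\Xi$, and
$$\psi(x)=\mathbb E\operatorname{erf}(x\Xi).$$
This gives all the qualitative claims.

Next, $\chi=\int_0^\infty(\pi s)^{-1/2}AD\,ds$. The bounds $A\ge e^{-2s\nu_0}$ and $D\ge e^{-s}$ give $\chi\ge(1+2\nu_0)^{-1/2}$. The bound $A\le1$ gives
$$\chi^2\le\big(\mathbb E\|\zeta\|_\nu^{-1}\big)^2\le\mathbb E\|\zeta\|_\nu^{-2}=\int_0^\infty D\le(1-2\nu_0)^{-1}.\qquad∎$$

Since $Q(s)\ge\min(s,1)/3$, the same formulas also give
$$\mathbb E\|x+\zeta\|_\nu^{-2}=\int_0^\infty De^{-x^2Q}ds\le\frac C{1+x^2}.\tag{6}$$

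## Appendix B. Proofs of Theorem 3 and Proposition 4

### B.1 Two Deterministic Inequalities

Let $K^2=\sum_q\beta_1^{2q}/\nu_q<\infty$. By Cauchy–Schwarz, $|F|\le K$. For $e\ge0$, apply $\|a/\|a\|-a'/\|a'\|\|\le2\|a-a'\|/\|a'\|$ to $a=(y,\sqrt e)$ and $a'=(y',0)$ to get
$$\bigg|\frac{\sum_q\mu_qy_q}{\sqrt{\|y\|_\nu^2+e}}-F(y')\bigg|\le2K\,\frac{\|y-y'\|_\nu+\sqrt e}{\|y'\|_\nu}.\tag{7}$$
The bias-corrected weights are at most $\beta_1^q$ in the numerator and at least $\nu_q$ in the denominator. Both bounds therefore hold for those weights too. In particular, $\|U_t\|_\infty\le K$.

Let $Py=f$. By (2), step $t$ changes $\mathcal L(\theta)-\langle y,\theta\rangle$ by at most $-\eta\langle g_t-y,U_t\rangle+\eta^2HK^2d/2$. Summing over $t$ gives
$$\frac1T\sum_{t<T}\langle g_t-y,U_t\rangle\le\frac{\Delta_y}{\eta T}+\frac{\eta HK^2d}2.\tag{8}$$

### B.2 Removing Memory

Write $x_t=g_t/\sigma$, $x^*=g^*/\sigma$ and $p=f/\sigma$. The next bound does not deteriorate when $x_{t,j}$ becomes large, which is needed for the condensed coordinates.

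**Lemma 8.** *In the setting of Theorem 3, for every $j$,*
$$\big|\mathbb E[U_{\tau,j}-\psi(x_{\tau,j})]\big|+\big|\mathbb E[x_{\tau,j}(U_{\tau,j}-\psi(x_{\tau,j}))]\big|\le C\mathcal E_0.$$

*Proof.* Drop the index $j$. We have $|x_{t+1}-x_t|\le K\delta$. Let $\ell$ be the least integer with $\beta_2^{\ell/2}\le\delta$, so that $\ell\le C\log(1/\delta)$. The times $t<\ell$ contribute at most $C\ell(1+|x_0|)/T$.

Fix $t\ge\ell$ and put $x'=x_{t-\ell}$. Let $y_q=x_{t-q}+\xi_{t-q}$ for $q\le t$, and $y_q=0$ otherwise. Let $y_q'=x'+\zeta_q'$, where $\zeta_q'=\zeta_{t-q}$ for $q\le\ell$ and the other $\zeta_q'$ are fresh independent standard normal variables. The sequence $\zeta'$ is i.i.d. and independent of $x'$, so $\mathbb E[F(y')\mid x']=\psi(x')$.

For $q\le t$,
$$|y_q-y_q'|\le K\delta|q-\ell|+|\xi_{t-q}-\zeta_{t-q}|+|\zeta_{t-q}-\zeta_q'|,$$
and the last term vanishes when $q\le\ell$. For $q>t$, the difference is at most $|x'|+|\zeta_q'|$. Therefore
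$$\|y-y'\|_\nu\le N+\beta_2^{t/2}|x'|,\qquad\text{with }(\mathbb EN^2)^{1/2}\le C(\delta\ell+\omega).$$

The update $U_t$ equals the first fraction in (7), with some $e\le\epsilon/\sigma^2$, multiplied by $\sqrt{1-\beta_2^{t+1}}/(1-\beta_1^{t+1})=1+O(\beta_2^{t/2})$. Use (7), then (6) conditionally on $x'$, and Cauchy–Schwarz:
$$\mathbb E\big[(1+|x'|)\,|U_t-F(y')|\big]\le C\Big(\delta\ell+\omega+\frac{\sqrt\epsilon}\sigma\Big)+C\beta_2^{t/2}(1+|x_0|+t).$$
This bounds $|\mathbb E[U_t-\psi(x')]|$ and $|\mathbb E[x'(U_t-\psi(x'))]|$. By Lemma 2, both $\psi(x)$ and $x\psi(x)$ are Lipschitz, so replacing $x'$ by $x_t$ costs at most $C\delta\ell$. Averaging over $t$ completes the proof. ∎

### B.3 Proof of Theorem 3

We have $\Psi(1)(|x|-1)\le\Psi(x)\le|x|$, $S(x^*)\le S(p)$ and $\|p\|^2=db/\mathcal B_0$. Hence $\|x^*\|_1\le Cd(1+\sqrt{b/\mathcal B_0})$. Inequality (8) with $y=g^*$ and Lemma 8 now give
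$$\mathbb E\langle x_\tau-x^*,\psi(x_\tau)\rangle\le Cd\,\mathcal E.$$
Since $x_\tau-x^*\in V^\perp$ and $u^*\in V$, this is the first bound in (5).

The function $\psi$ is increasing and $\chi$-Lipschitz, so
$$\|\psi(x)-\psi(x')\|^2\le\chi\langle x-x',\psi(x)-\psi(x')\rangle.\tag{9}$$
Thus $\|\mathbb E\psi(x_\tau)-u^*\|^2\le Cd\mathcal E$. Finally, $\bar u=\mathbb EU_\tau$, and by Lemma 8 each coordinate of $\bar u-\mathbb E\psi(x_\tau)$ has absolute value at most $\min(C\mathcal E_0,K+1)$. The second bound follows. ∎

### B.4 Proof of Proposition 4

Apply (7) with the bias-corrected weights, taking $y'$ to be the constant sequence $g_{t,j}$. This gives
$$\mathbb E\big[|g_{t,j}|\,|U_{t,j}-\operatorname{sign}g_{t,j}|\big]\le C(\sigma+\eta H+\sqrt\epsilon).$$
In view of (8), it remains to show that $\limsup_T\mathbb EU_{\tau,j}^2\le1$. We follow the argument of [24].

Drop $j$, put $\hat g_t=0$ for $t<0$, and let $v_t=\epsilon+\sum_q\nu_q\hat g_{t-q}^2$. Then $\hat g_t^2+\epsilon=(v_t-\beta_2v_{t-1})/(1-\beta_2)$. With $c=(\beta_2-\beta_1)/(1-\beta_2)\ge0$, Jensen's inequality gives
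$$(1-\beta_1^{t+1})^2U_t^2\le\frac{\sum_q\mu_q(\hat g_{t-q}^2+\epsilon)}{v_t}=1+c\sum_{q\ge1}\mu_{q-1}\Big(1-\frac{v_{t-q}}{v_t}\Big)\le1+c\sum_{q\ge1}\mu_{q-1}\log\frac{v_t}{v_{t-q}}.$$
The logarithms telescope:
$$\sum_{t=0}^{T-1}\log\frac{v_t}{v_{t-q}}=\sum_{t=T-q}^{T-1}\log\frac{v_t}\epsilon.$$
Since $\mathbb Ev_t=O(T^2)$ for $t<T$, this sum has expectation $O(q\log T)$. Hence $\sum_{t<T}\mathbb EU_t^2\le T+O(\log T)$. ∎

## Appendix C. Random Subspaces

From here on, $o(\cdot)$ and $O(\cdot)$ are understood in probability, and inequalities hold with probability tending to one. Constants may depend on $r$ and on fixed auxiliary parameters.

Let $G$ be a $d\times k$ standard Gaussian matrix with first column $w$. We may take $V$ to be its range and $f$ to be a positive multiple of $w$. Put
$$R=\sqrt d/\Lambda,\qquad\|v\|_{(m)}=\max_{|J|=m}\|v_J\|.$$

We use Gordon's inequalities [10, 11] in the following form. For a compact set $\mathsf B$ of unit vectors, let $\operatorname{gw}(\mathsf B)=\mathbb E\max_{y\in\mathsf B}\langle\gamma,y\rangle$, with $\gamma$ standard Gaussian. For compact sets of unit vectors $\mathsf A\subset\mathbb R^k$ and $\mathsf B\subset\mathbb R^d$,
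$$\operatorname{gw}(\mathsf B)-\operatorname{gw}(\mathsf A)\le\mathbb E\min_{a\in\mathsf A}\max_{y\in\mathsf B}\langle y,Ga\rangle\le\mathbb E\max_{a\in\mathsf A}\max_{y\in\mathsf B}\langle y,Ga\rangle\le\operatorname{gw}(\mathsf B)+\operatorname{gw}(\mathsf A).\tag{10}$$
The same holds for $G^{\mathsf T}$. Both extrema are $1$-Lipschitz in $G$, so they are within $O(1)$ of their means.

We also use that, when $m/d\to0$,
$$\mathbb E\|w\|_{(m)}=(1+o(1))\sqrt{2m\log(d/m)}.\tag{11}$$
Indeed, Gaussian concentration gives the upper bound $\sqrt m+\sqrt{2\log\binom dm}$. For the lower bound, fix $s<1$. The number of entries above $\sqrt{2s\log(d/m)}$ is binomial with mean much larger than $m$.

**Lemma 9.** *The following estimates hold uniformly over $v\in V$ and $x\in\mathbb R^d$.*

*(a) $\|v\|\le(1+o(1))R\|v\|_\infty$.*

*(b) For fixed $s\in(0,1)$ and $m=\lceil d\alpha^s\rceil$, we have $\|v\|_{(m)}^2\le(s+o(1))\,m\|v\|^2/R^2$.*

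*(c) $\sqrt\alpha\,\|x\|\le3\|Px\|+8\|x\|_1/R$.*

*Proof.* Taking both sets in (10) to be spheres gives $\|Ga\|=(1+o(1))\sqrt d$ uniformly over unit vectors $a$. Taking $\mathsf B$ to be the $m$-sparse unit vectors, with $k\le m=o(d)$, gives by (11)
$$\|Ga\|_{(m)}=(1+o(1))\sqrt{2m\log(d/m)},$$
again uniformly. This proves (b). With $m=k$ and $\|v\|_{(k)}\le\sqrt k\|v\|_\infty$, it proves (a).

For (c), note that $R\sqrt\alpha=\sqrt k/\Lambda$, and put $m=\lfloor k/(25\Lambda^2)\rfloor$. If $m=0$, then (c) follows from $\|x\|\le\|x\|_1$. Otherwise $m\ge k/(50\Lambda^2)$, so (c) holds whenever $\|x\|_1\ge\sqrt m\|x\|$.

It remains to treat $\mathsf B=\{x:\|x\|=1,\ \|x\|_1\le\sqrt m\}$. Splitting off the $m$ largest entries of $\gamma$ shows that $\langle\gamma,x\rangle\le2\|\gamma\|_{(m)}$ on $\mathsf B$. Thus $\operatorname{gw}(\mathsf B)\le(0.4+o(1))\sqrt k$. Since $k\ge25\Lambda^2\to\infty$, inequality (10) for $G^{\mathsf T}$ gives $\|G^{\mathsf T}x\|\ge\sqrt k/2$ on $\mathsf B$. Finally, $\|G^{\mathsf T}x\|\le(1+o(1))\sqrt d\,\|Px\|$. ∎

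## Appendix D. Proof of Theorem 6

Put $\rho=\sqrt r$ and $z=w/\Lambda$. Then $\|z\|=(1+o(1))R$ and $p=(\rho+o(1))z/\chi$.

For $a>0$, let $z^a$ be $z$ with its entries clipped to $[-a,a]$, and let $e_a=z-z^a$. Since $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$,
$$\|e_a\|=O(R\alpha^{a^2/2}).\tag{12}$$
Given $w$, the subspace $V\cap w^\perp$ is uniformly distributed in $w^\perp$. Hence
$$\|Py\|=O(\sqrt\alpha)\|y\|\quad\text{for each }w\text{-measurable vector }y\perp w.\tag{13}$$

### D.1 The Velocity Below the Critical Batch Size

Let $\rho<1$ and fix $a\in(1,1/\rho)$. We construct an approximate solution of (4) that depends only on $w$.

Let $c$ range over a compact subset of $(0,1/a)$. The quantity $\Lambda|\psi^{-1}(cz_j^a)-cz_j/\chi|$ is at most $C|w_j|$, and for fixed $w_j$ it tends to zero uniformly in $c$. By dominated convergence,
$$\sup_c\|\psi^{-1}(cz^a)-cz/\chi\|=o(R).$$
The continuous function $c\mapsto\langle\psi^{-1}(cz^a)-p,z\rangle$ thus equals $(c-\rho+o(1))R^2/\chi$, and it has a zero $c=\rho+o(1)$. For this $c$, set
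$$\tilde u=cz^a,\qquad\tilde x=\psi^{-1}(\tilde u),\qquad X=x^*-\tilde x,\qquad Y=u^*-\tilde u,\qquad\Gamma=\langle X,Y\rangle.$$
The vector $p-\tilde x$ is orthogonal to $w$ and has norm $o(R)$. Since $PX=P(p-\tilde x)$, (13) gives
$$\|PX\|=o(R\sqrt\alpha).\tag{14}$$

We have $Y-ce_a=u^*-cz\in V$ and $c<1$. Splitting the inner product along $V$ and $V^\perp$ gives $\Gamma\le\|PX\|\|Y\|+\|X\|\|e_a\|$. By (9), $\|Y\|^2\le\chi\Gamma$. Therefore
$$\Gamma\le\chi\|PX\|^2+2\|X\|\|e_a\|.\tag{15}$$

The entries of $\tilde x$ are bounded and $\psi'>0$, so $\min(X_j^2,|X_j|)\le CX_jY_j$. Split $X=X'+X''$, where $X'$ contains the entries of absolute value at most $1$. Then $\|X'\|^2+\|X''\|_1\le C\Gamma$. Lemma 9(c), applied to $X''$, yields
$$\|X\|\le C\alpha^{-1/2}\big(\|PX\|+\sqrt\Gamma+\Gamma/R\big).\tag{16}$$

Insert (16) into (15). Since $a>1$, (12) gives $\|e_a\|=o(R\sqrt\alpha)$, so the term linear in $\Gamma$ can be absorbed on the left. Solving the resulting quadratic inequality, and then using (14) and (16), we get
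$$\sqrt\Gamma\le C\big(\|PX\|+\alpha^{-1/2}\|e_a\|\big)=o(R),\qquad\|X\|\le o(R)+C\|e_a\|/\alpha.\tag{17}$$
In particular $\|Y\|=o(R)$, and so $\|u^*-\rho z\|=o(R)$.

### D.2 The Velocity At and Above the Critical Batch Size

Let $\rho\ge1$ and fix $\rho'\in(0,1)$. Let $(x',u')$ solve the same problem with $p$ replaced by $(\rho'/\rho)p$. Since $\psi$ is increasing and $u^*-u'\in V$,
$$0\le\langle x^*-x',u^*-u'\rangle=(1-\rho'/\rho)\langle p,u^*-u'\rangle.$$
By D.1, this gives $\langle u^*,z\rangle\ge(\rho'-o(1))R^2$. On the other hand, $\|u^*\|_\infty<1$, so Lemma 9(a) gives
$$\|u^*\|\le(1+o(1))R\quad\text{simultaneously for all }b.\tag{18}$$
Thus $\|u^*-z\|^2\le(2-2\rho'+o(1))R^2$, and we let $\rho'\uparrow1$.

With $\bar\rho=\min(\rho,1)$, we have shown that $\|u^*-\bar\rho z\|=o(R)$ for every $\rho$. This is (a) for $u^*$. It follows for $\bar u$ from (5), because $d\mathcal E=o(R^2)$.

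Put $s_0=M^{-1/2}$. For $g=g^*$, (18) gives $|I|\le\|u^*\|^2/\psi(s_0)^2=o(d)$ uniformly in $b$. This is the last assertion of the theorem.

### D.3 The Bulk and the Condensate

Let $x=g/\sigma$. We have $\langle x-x^*,\psi(x)-u^*\rangle=o(R^2)$. This is trivial for $g^*$, and follows from (5) and Markov's inequality for $g_\tau$. By (9), convexity of $S$, and $x-x^*\perp u^*$,
$$\|\psi(x)-\bar\rho z\|=o(R),\qquad S(x)\le S(x^*)+o(R^2)\le\frac\chi2\|p\|^2+o(R^2)=O(R^2).\tag{19}$$

For fixed $s\in(0,s_0]$, let $I_s=\{j:|x_j|\ge s\}$, so that $I=I_{s_0}$. By (19), $|I_s|=O(R^2)$, and hence $|I_s|\le d/\Lambda$. By (11), $\|z_{I_s}\|=o(R)$, and so $\|\psi(x)_{I_s}\|=o(R)$.

On $I_s\setminus I$ we have $|x_j|\le C|\psi(x_j)|$. Outside $I_s$ we have $|x_j-\psi(x_j)/\chi|\le\varepsilon(s)|\psi(x_j)|$, where $\varepsilon(s)\to0$ as $s\to0$. Letting $d\to\infty$ and then $s\to0$, we obtain
$$\|x_{I^c}-\bar\rho z/\chi\|=o(R),\qquad\text{equivalently}\qquad\|x_{I^c}-(\bar\rho/\rho)p\|=o(R).$$
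In particular, $\chi\Lambda x_j/\bar\rho=w_j+o(1)$ for all but $o(d)$ indices. Since $\lambda_j=x_j^{-2}$ and $\bar\rho^2/(\chi\Lambda)^2\sim\min(b,b_c)/\mathcal B_0$, part (b) follows. Part (c) follows from (b) and $\langle g,f\rangle=\|f\|^2$.

By convexity of $\Psi$ and (19),
$$\|x_I\|_1\le s_0S(x)/\Psi(s_0)=O(R^2).\tag{20}$$
This is negligible compared with $\|p\|_1$, which has order $R\sqrt d$. Also $\|x_{I^c}-(\bar\rho/\rho)p\|_1=o(R\sqrt d)$. This proves the first claim in (d). If $\rho>1$, then (c) and $\|p_I\|=o(R)$ give
$$\frac{\|x\|}R\ge\frac{\langle x_I,p\rangle}{R\|p_I\|}\to\infty.\qquad∎$$

## Appendix E. Proof of Theorem 7

We have $\mathcal B_{\rm simple}/\mathcal B_0=\|p\|^2/\|x^*\|^2$, and $\|p\|$ has order $R$. For fixed $a$, note that $d\alpha^{a^2}=d^{1-a^2\kappa+o(1)}$. In the first two cases we use the notation of D.1, where $\|\tilde x-p\|=o(R)$.

**The case $r<r_*$.** Choose $a$ with $1/r_*<a^2<1/r$. If $r_*=1/2$, then $\|e_a\|=o(R\alpha)$ by (12). If $r_*=\kappa$, then $d\alpha^{a^2}\to0$, so $e_a=0$ by a union bound. In both cases (17) gives $\|x^*-p\|=o(R)$.

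**The case $r_*<r<1$.** Letting $a^2\uparrow1/r$ in (12) and (17) gives
$$\|x^*\|\le R\alpha^{1/(2r)-1-o(1)}.$$

For the lower bound, fix $1<a<1/\rho<a_1<a_2$ with $a_2^2<1/r_*$. The number of indices with $|w_j|\ge a_1\Lambda+1$ is binomial. Its mean $d\alpha^{a_1^2+o(1)}$ is much larger than $d\alpha^{a_2^2}$, which tends to infinity. Hence $e:=e_{a_1}$ satisfies
$$\|e\|^2\ge R^2\alpha^{a_2^2}.$$
On the support $J$ of $e$, we have $\|z_J\|\le a_1(a_1-a)^{-1}\|e_a\|=o(R\sqrt\alpha)$. So the component of $e$ along $z$ has norm $o(\sqrt\alpha)\|e\|$, and (13) gives $\|Pe\|=O(\sqrt\alpha)\|e\|$.

Let $v=cz-u^*\in V$. Since $|u_j^*|<1<ca_1$, we have $v_je_j\ge ce_j^2$ for every $j$. Thus $c\|e\|^2\le\langle v,e\rangle\le\|v\|\|Pe\|$, which gives
$$R^2\alpha^{a_2^2-1}=O(\|v\|^2).$$
On the other hand, $v=ce_a-Y$. By (9), (12), (14) and (15),
$$\|v\|^2\le o(R^2\alpha)+O(R\alpha^{a^2/2})\|X\|.$$
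The first term is negligible compared with $R^2\alpha^{a_2^2-1}$, because $a_2^2<2$. Therefore $R\alpha^{a_2^2-1-a^2/2}=O(\|X\|)$. As $a$ and $a_2$ approach $1/\rho$, the exponent tends to $1/(2r)-1<0$. Since $\|\tilde x\|=O(R)$, this matches the upper bound.

**The case $r>1$.** By Theorem 6(b), $\|x_{I^c}^*\|=O(R)$, and so $\|Px_I^*\|=\|p-Px_{I^c}^*\|=O(R)$. Lemma 9(c) and (20) give $\|x^*\|=O(R\alpha^{-1/2})$.

For the lower bound, fix $0<s<s'<1$ and put $m=\lceil d\alpha^s\rceil$. Choose $M$ so that $I=\{j:(u_j^*)^2\ge s'\}$. By Lemma 9(b) and (18), $\|u^*\|_{(m)}^2\le(s+o(1))m$, so $|I|<m$. Lemma 9(b), applied to $p\in V$, then gives $\|p_I\|\le C\sqrt m$. By Theorem 6(c),
$$\|x^*\|\ge\frac{\langle x_I^*,p\rangle}{\|p_I\|}\ge\frac{R^2}{C\sqrt m}=R\alpha^{-s/2+o(1)}.$$
Letting $s\uparrow1$ completes the proof. ∎
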